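# On the Optimal Use of Retransmissions for Age of Information in Large Random Access Networks without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that share a slotted collision channel with erasures and no feedback. Each node obtains a new reading with probability $\lambda/n$ per slot. For every fixed $\lambda$ and erasure probability, we determine to first order in $n$ the minimum average age of information (AoI) over all causal access policies that are stationary and independent across nodes. The minimum is given by an explicit formula. It is approached by sending copies of a new reading until the expected age gain of a further copy drops below a threshold. In this limit, retransmissions strictly lower the AoI at every generation rate, even without erasures, and the AoI caused by the channel is exponentially small in $1/\lambda$.

## I. Introduction

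Many monitoring systems consist of a large number of simple devices that report to one gateway. Their performance is commonly measured by the age of information (AoI), the time since the newest reading known to the gateway was taken [2]. For random access, the AoI of slotted ALOHA is well understood [3]. When feedback is available, large gains follow from thresholds on the age [4] or on the age gain of a packet [5].

Without feedback, a node does not know whether its last reading was received, and must decide blindly whether to send it again. Munari [1] studied this question for randomly arriving readings, using one access probability for fresh packets and another for stale ones. He found the optimal pair, and showed that within this family retransmissions help only if there are erasures and readings are rare. A later scheme, described in [6, Sec. I-B], uses more of the local history and is analyzed approximately. For generate-at-will traffic, where retransmissions do not arise, Zhu et al. [6] found the best AoI scaling of backoff-type protocols.

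Related problems have been studied without collisions. Saurav and Vaze [7] proved that on a lossless link with Poisson arrivals and a transmission cost, a threshold rule acting at arrival times is optimal. For lossy links without feedback and with Bernoulli arrivals, [8] proposes a drift-plus-penalty policy based on the conditional expected age.

In this paper we keep the traffic and channel model of [1] and drop the restriction to two access probabilities. A node may use any causal stationary policy, with unlimited memory, and different nodes may use different policies, provided that they act independently. We let the population $n$ grow while the total generation rate $\lambda$ stays fixed. This is the regime in which the optimal policy of [1] can use retransmissions.

We find the exact limit of the minimum AoI divided by $n$, and a threshold policy that approaches it (Theorem 1). The policy combines the age-gain idea of [5], applied to an expected gain, with the randomly placed copies of diversity ALOHA [9]. The main step is an explicit solution of the lossy counterpart of the problem in [7]. Three consequences follow in the large-network limit. Retransmissions are strictly useful for all parameters, including the pure collision channel. The optimum of [1] is strictly improved for all parameters. Finally, the channel adds at least $n-1$ slots of AoI under any policy of [1], whereas the optimal penalty without erasures is of order $n\lambda^{-1}e^{-(\ln 2)^2/\lambda}$ for small $\lambda$.

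## II. System Model and Preliminaries

Slots are indexed by $t\in\mathbb Z$. Let $B_i(t)=1$ if node $i$ obtains a reading at the start of slot $t$. These variables are i.i.d. Bernoulli with parameter $\alpha=\lambda/n$, where $\lambda>0$ is fixed. Let $U_i(t)=1$ if the node transmits in slot $t$. It always sends its newest reading, since an older one causes the same interference and is less useful.

Each node-slot pair is erased with probability $\varepsilon\in[0,1)$, independently of everything else. Erased packets cause no interference, and a packet is decoded if and only if it is the only unerased one in its slot.

*Admissible policies:* A policy is admissible if

1. the processes $(B_i,U_i)$, $i=1,\dots,n$, are mutually independent;
2. each of them is stationary in $t$;
3. for all $i$ and $t$, $(B_i(s))_{s>t}$ is independent of $(B_i(s),U_i(s))_{s\le t}$.

This class contains every time-homogeneous local rule in steady state, as well as periodic protocol sequences with independent uniform shifts. As in the model of [10], nodes share slot boundaries but no time origin, so TDMA and common frames are excluded.

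*Average AoI:* Let $D_i(t)$ be $t$ minus the generation slot of the newest reading of node $i$ decoded in slots up to $t$. In the convention of [1], the AoI grows from $D_i(t)+1$ to $D_i(t)+2$ during the next slot. The average AoI is therefore
$$\bar\Delta=\frac32+\frac1n\sum_{i=1}^n\mathbb E[D_i(0)].$$
Its infimum over admissible policies is denoted by $\bar\Delta_n^*$. Immediate delivery of every reading would give $\bar\Delta=1/\alpha+1/2$.

In a *two-probability policy*, all nodes transmit with probability $\pi_f$ in a slot with a new reading and with probability $\pi_s$ otherwise. With $\rho=\alpha\pi_f+(1-\alpha)\pi_s$ and $p=(1-\varepsilon)\rho$, it is shown in [1] that
$$\bar\Delta=\frac12+\frac{1}{p(1-p)^{n-1}}+\frac1\alpha-\frac{\pi_f}{\rho}.\tag{1}$$

*Notation:* We write $\rho_i=\mathbb E[U_i(0)]$ and $p_i=(1-\varepsilon)\rho_i$, and call $\sum_i p_i$ the load. For $G\ge 0$ we set
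$$q_G=1-(1-\varepsilon)e^{-G}.$$
The symbols $\xi,\xi_j$ denote independent exponential variables of mean one.

*Standard tools:* We use four known facts.

- **(F1)** A Bernoulli and a Poisson variable with the same mean $\beta$ can be coupled to differ with probability at most $\beta^2$ [11].
- **(F2)** For increasing events of finitely many independent real variables, the probability of the intersection is at least the product of the probabilities (Harris' inequality [12]).
- **(F3)** If $V,V'\ge0$ have the same finite mean and $\mathbb E(V-s)^+\le\mathbb E(V'-s)^+$ for all $s\ge0$, then $\mathbb E\,u(V)\ge\mathbb E\,u(V')$ for every concave Lipschitz $u$ [13, Sec. 3.A].
- **(F4)** A Markov chain that splits into i.i.d. cycles of finite mean length has a stationary version. Stationary means equal expected sums over a cycle divided by the mean cycle length [14, Chs. VI–VII].

*Joint packet losses:* Policies with memory make losses in different slots dependent. The following lemma controls this dependence.

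**Lemma 1.** *Fix an admissible policy, a node $i$, a set $\mathcal J$ of other nodes and a set $\mathcal T$ of $k$ slots. Let $C_j\subseteq\mathcal T$ be the slots in which node $j$ sends an unerased packet. Let $P_{\mathcal T}$ be the probability that each slot of $\mathcal T$ is erased for node $i$ or lies in $\bigcup_{j\in\mathcal J}C_j$. With $G=\sum_{\mathcal J}p_j$ and $\sigma=\sum_{\mathcal J}p_j^2$,*
$$q_G^k-k^2\sigma\le P_{\mathcal T}\le q_G^k+k^2\sigma+\sum_{j\in\mathcal J}\mathbb P\{|C_j|\ge2\}.$$

*Proof.* Let $\beta_j=\mathbb P\{C_j\neq\emptyset\}\le kp_j$. Replace $C_j$ by a Poisson$(\beta_j)$ number of independent sets, each distributed as $C_j$ conditioned on being nonempty. By (F1), this changes $P_{\mathcal T}$ by at most $k^2\sigma$.

After the replacement, the numbers of occurrences of the nonempty sets $S\subseteq\mathcal T$ are independent Poisson variables with means $\nu_S=\sum_j\mathbb P\{C_j=S\}$. Stationarity gives $\sum_{S\ni t}\nu_S=G$ for every $t\in\mathcal T$. Each slot is thus erased or covered with probability $q_G$. These events are increasing in the Poisson counts and the erasure indicators, so (F2) gives the lower bound.

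For the upper bound, some set of size at least two occurs with probability at most $\sum_{|S|\ge2}\nu_S$. Erasures and singletons alone block the slots independently, each with probability at most $q_G$. ∎

## III. Average AoI Analysis

We first describe the idea behind the policy. Measure time in units of $1/\alpha$, and suppose that packets are lost independently with probability $q\in(0,1)$. The *expected age gain* of a node is the expected amount by which its newest reading is more recent than the one at the gateway. A new reading raises this gain by the time since the previous reading, and each transmission multiplies it by $q$. The policy sends just enough copies to bring the gain below a threshold $\theta>0$.

*The threshold recursion:* For $x\ge0$ define
$$K(x)=\min\{k\ge0: q^kx<\theta\},\qquad T(x)=q^{K(x)}x,$$
and consider the Markov chain
$$x_j=Y_{j-1}+\xi_j,\qquad K_j=K(x_j),\qquad Y_j=T(x_j).\tag{2}$$
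Its behavior is described by three rapidly converging series,
$$s_m=\sum_{k\ge0}q^{mk}\exp(\theta-\theta q^{-k}),\qquad m=0,1,2,$$
through the quantities
$$R(\theta,q)=\frac{s_0}{(1-q)(\theta s_0+s_1)},\qquad A(\theta,q)=\frac{1+q}{2}\cdot\frac{\theta^2s_0+2\theta s_1+2s_2}{\theta s_0+s_1}.\tag{3}$$

**Lemma 2.** *The chain (2) has a stationary version in which $q\theta\le Y_j<\theta$, $\mathbb E[K_j]=R$ and $\mathbb E[Y_j]=A-1$.*

*Proof.* Put $\hat x=\theta+\xi$, $\hat K=K(\hat x)$ and $\hat Y=T(\hat x)\in[q\theta,\theta)$. The event $\{\hat K>k\}=\{\hat x\ge\theta q^{-k}\}$ has probability $\exp(\theta-\theta q^{-k})$. Given this event, $\hat x$ is distributed as $\theta q^{-k}+\xi$. Using $1-q^{m\hat K}=(1-q^m)\sum_kq^{mk}\mathbf 1\{\hat K>k\}$, we obtain
$$
\begin{aligned}
\mathbb E[\hat K]&=s_0,\\
\mathbb E[1-q^{\hat K}]&=(1-q)s_1,\\
\mathbb E[(1-q^{2\hat K})\hat x]&=(1-q^2)(\theta s_1+s_2),\\
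\mathbb E[\hat x-\hat Y]&=(1-q)(\theta s_0+s_1),\\
\mathbb E[\hat x^2-\hat Y^2]&=(1-q^2)(\theta^2s_0+2\theta s_1+2s_2).
\end{aligned}\tag{4}
$$

Start a cycle whenever $x_j\ge\theta$. Since $Y_{j-1}<\theta$ and $\xi_j$ is memoryless, $x_j$ is then distributed as $\hat x$, independently of the past. The cycles are therefore i.i.d.

Within a cycle, $Y_j$ takes the value $\hat Y$ and then runs through the points of a unit-rate Poisson process in $(\hat Y,\theta)$. The mean cycle length is $1+\theta-\mathbb E\hat Y=\mathbb E[\hat x-\hat Y]$. The expected sum of $K_j$ over a cycle is $s_0$. The expected sum of $1+Y_j$ is
$$1+\theta+\tfrac12\big(\theta^2-\mathbb E\hat Y^2\big)=\tfrac12\mathbb E[\hat x^2-\hat Y^2].$$
The claim follows from (F4) and (4). ∎

*Matching the threshold to the load:* Nodes that send $R$ copies per reading create the load $(1-\varepsilon)\lambda R$. For $G>0$ and $q=q_G$, the equation $(1-\varepsilon)\lambda R(\theta,q_G)=G$ is equivalent to
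$$\theta+\frac{s_1}{s_0}=\frac{\lambda e^G}{G}.\tag{5}$$
The ratio $s_1/s_0$ is the mean of $q^k$ under weights proportional to $\exp(-\theta q^{-k})$. Its derivative in $\theta$ is $-\mathrm{Cov}(q^k,q^{-k})\ge0$. It tends to $0$ as $\theta\to0$, because $s_1\le1/(1-q)$ and $s_0\to\infty$. Hence the left side of (5) increases strictly from $0$ to $\infty$. It is also jointly continuous in $(\theta,q)$, so (5) has a unique solution $\theta_G$, which is continuous in $G$.

*Threshold repetition policy:* Fix $G>0$ and an integer $\kappa\ge1$. Set $q=q_G$, $\theta=\theta_G$, $w=\lceil\sqrt n\,\rceil$ and $\mu=-\ln(1-\alpha)$. When its $j$-th reading arrives in slot $\tau_j$, with $X_j=\tau_j-\tau_{j-1}$, a node does the following.

1. It draws $\xi_j$ from the unit exponential law conditioned on $(\mu(X_j-1),\mu X_j]$, and updates (2).
2. It draws $\kappa$ *candidate* slots independently and uniformly from $\{\tau_j,\dots,\tau_j+w-1\}$.
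3. It *marks* the first $\min(K_j,\kappa)$ candidates drawn.

The node transmits in every marked slot. Step 1 makes the $\xi_j$ exactly i.i.d. exponential, with $\alpha X_j\le\xi_j+\mu$.

We run the policy in steady state, with $Y$ distributed as in Lemma 2 and independent of the time since the last reading. It is then admissible. If readings are indexed so that $\tau_0\le0<\tau_1$, then $(\xi_j,K_j,Y_j)_{j\le0}$ has the stationary law of Lemma 2 for every $n$.

**Proposition 1.** *The threshold repetition policy satisfies*
$$\limsup_{\kappa\to\infty}\ \limsup_{n\to\infty}\ \alpha\bar\Delta\le A(\theta_G,q_G).$$

*Proof.* Fix a node and $\kappa$. Call a reading *served* if the node's packet is decoded in one of the slots marked for that reading. Let $\tilde D=-\tau_J$, where $J\le0$ is the last served reading. All marks of readings $j\le0$ lie before slot $w$, so $D(w)\le w+\tilde D$. Since $\alpha w\to0$, it suffices to bound $\alpha\mathbb E\tilde D$. If $F_l$ is the event that none of the readings $-l,\dots,0$ is served, then
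$$\tilde D=-\tau_0+\sum_{l\ge0}X_{-l}\mathbf 1_{F_l}.\tag{6}$$

*Step 1: a fixed number of readings.* Each node has $\rho_j\le\alpha R$. The other nodes therefore create a load of at most $G$, with $\sigma\le G^2/n$. A node transmits in two given distinct slots with probability at most $\alpha\kappa^2/w+\alpha^2\kappa^2=o(1/n)$. Here the two terms count pairs of candidates from the same reading and from different readings.

The readings $-l,\dots,0$ carry $k_l=\sum_{j=-l}^0\min(K_j,\kappa)\le(l+1)\kappa$ marks. Given the node's sequence $(\tau_j,\xi_j,K_j)_j$, these marks are distinct except with probability at most $k_l^2/w$. Lemma 1 now gives, for fixed $l$,
$$\mathbb P\{F_l\mid(\tau_j,\xi_j,K_j)_j\}\le q^{k_l}+o(1),\tag{7}$$
with a deterministic error term.

*Step 2: a uniform tail bound.* Let $\ell=\lceil\theta/\mu\rceil$, so that $\ell\ge w$ for large $n$. Split the slots up to $0$ into blocks of length $3\ell$. Call a block *good* if

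- the node has no reading in its first $\ell$ slots and at least one in the next $\ell$; and
- the first candidate of the first such reading is neither erased nor a candidate of another node.

That reading has $\xi_j\ge\mu\ell\ge\theta$, hence $K_j\ge1$, and so it is served.

Whether a block is good depends only on its own arrivals, their candidates and its erasures. Blocks are thus good independently, each with probability at least
$$(1-\alpha)^\ell\big(1-(1-\alpha)^\ell\big)(1-\varepsilon)(1-\alpha\kappa)^{n-1}.$$
This tends to $e^{-\theta}(1-e^{-\theta})(1-\varepsilon)e^{-\lambda\kappa}>0$. So $\tilde D/(3\ell)$ is dominated by a geometric variable whose parameter is bounded away from zero. Since $\alpha\ell\to\theta$, there is a constant $C_0$ with $\mathbb E(\alpha\tilde D)^2\le C_0$ for all large $n$.

*Step 3: passing to the limit.* Outside $F_L$, the sum in (6) stops at $l=L-1$. On $F_L$ we use the Cauchy–Schwarz inequality. With (7) and $\mathbb E[-\alpha\tau_0]\le1$, this gives
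$$\limsup_n\alpha\mathbb E\tilde D\le1+\sum_{l<L}\mathbb E[\xi_{-l}q^{k_l}]+\big(C_0\,\mathbb E[q^{k_L}]\big)^{1/2}.$$
Because $K_j\ge1$ whenever $\xi_j\ge\theta$, both $\mathbb E[q^{k_l}]$ and $\mathbb E[\xi_{-l}q^{k_l}]$ are at most $\zeta^l$, where $\zeta=1-(1-q)e^{-\theta}<1$. Let $L\to\infty$, and then let $\kappa\to\infty$ using dominated convergence. The bound becomes
$$1+\sum_{l\ge0}\mathbb E\big[\xi_{-l}\,q^{K_{-l}+\dots+K_0}\big]\le1+\mathbb E[Y_0]=A,$$
where the inequality follows by iterating (2). ∎

## IV. Minimum AoI over All Admissible Policies

We now prove a matching lower bound. We first put a price on transmissions and show that the threshold rule solves the resulting optimality equation. We then bound every policy on a single link with independent losses, and finally return to the network.

*The optimality equation:* For given $(\theta,q)$ define
$$b=(1+q)\Big(\theta+\frac{s_2}{s_1}\Big),\qquad c=(1-q^2)\,\theta\Big(\frac\theta2+\frac{s_2}{s_1}\Big).$$
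Substitution in (3) shows that
$$A+cR=b.\tag{8}$$
The number $c$ plays the role of the price of one transmission.

**Lemma 3.** *There is a nonnegative, increasing, concave and Lipschitz function $u$ on $[0,\infty)$ such that, for all $x\ge0$,*
$$u(x)+b-1=\min_{k\ge0}\big\{ck+q^kx+\mathbb E\,u(q^kx+\xi)\big\}.\tag{9}$$
*The minimum is attained at $k=K(x)$.*

*Proof.* Let $v(y)=by-y^2/2$, and note that $c=v(\theta)-v(q\theta)$ and $b>(1+q)\theta$. Define
$$u(x)=cK(x)+v(T(x)).$$
The value of $c$ makes $u$ continuous. Between the points $\theta q^{-k}$, its derivative $u'(x)=q^{K(x)}(b-T(x))$ is positive and decreasing. At $\theta q^{-k}$, the derivative jumps down by $q^k(1-q)(b-(1+q)\theta)>0$. Hence $u$ has the stated shape.

The difference $u(x)-u(qx)$ equals $c$ for $x\ge\theta$. For $x<\theta$ it has derivative $(1-q)(b-(1+q)x)>0$. Therefore
$$u'(x)\ge q\,u'(qx)\quad\text{for almost all }x.\tag{10}$$

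Put $f(y)=y-b+1+\mathbb E\,u(y+\xi)$. Integration by parts gives $\mathbb E\,u(y+\xi)-u(y)=\mathbb E\,u'(y+\xi)$. Thus $f(y)-u(y)=\mathbb E\,\varphi(y+\xi)$, where
$$\varphi(x)=x-b+u'(x)=(1-q^{2K(x)})\,x-(1-q^{K(x)})\,b.$$
The function $\varphi$ vanishes on $[0,\theta)$, and $\mathbb E\,\varphi(\theta+\xi)=0$ by (4) and the definition of $b$. Since $\xi$ is memoryless, $f=u$ on $[0,\theta]$. In particular, $f(\theta)-f(q\theta)=c$.

By (10) and concavity, almost surely
$$u'(y+\xi)\ge q\,u'(qy+q\xi)\ge q\,u'(qy+\xi).$$
It follows that $f(y)-f(qy)$ is increasing in $y$. It is thus at least $c$ for $y\ge\theta$ and at most $c$ for $y<\theta$. Consequently $k\mapsto ck+f(q^kx)$ is minimized at $k=K(x)$, where its value is $cK(x)+v(T(x))=u(x)$. This is (9). ∎

*A link with independent losses:* Equation (9) allows transmissions only when a reading arrives. The next result shows that other transmission times cannot beat the resulting bound.

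Consider one node. Let $N_t(m)$ be the number of its transmissions in slots up to $t$ that carry a reading generated in $(t-m,t]$. Let $a_t$ be $\alpha$ times the number of slots since its newest reading, and define
$$g_t=\alpha\sum_{m>a_t/\alpha}q^{N_t(m)},\qquad\text{so that}\qquad a_t+g_t=\alpha\sum_{m\ge1}q^{N_t(m)}.\tag{11}$$
Under independent losses of probability $q$, the variable $g_t$ is the expected age gain and $\mathbb E[a_t+g_t]=\alpha\mathbb E[D(t)]$. We also set
$$\psi(g)=\big((1-q)g-c\big)^+.$$

**Proposition 2.** *Let $\alpha,q\in(0,1)$ and $\theta>0$. Every stationary causal process $(B,U)$ with $\mathbb E[U(0)]=\rho$ and $\mathbb E[g_0]<\infty$ satisfies*
$$\mathbb E[a_0+g_0]\ge b-\alpha-c\,\frac\rho\alpha+\mathbb E\,\psi(g_0).$$

*Proof.* Suppose that $(a_t,g_t)=(a,g)$, and write $a'=a+\alpha$. By (11), the state in slot $t+1$ first moves to $(0,a'+g)$ if a reading arrives, and to $(a',g)$ otherwise. Its second coordinate is then multiplied by $q^{U(t+1)}$.

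Let $X$ be geometric on $\{1,2,\dots\}$ with mean $1/\alpha$, and define
$$H(y)=\mathbb E\,u(y+\alpha X),\qquad W(a,g)=\min_{k\ge0}\{ck+q^kg+H(a+q^kg)\}.$$
We need three properties of $H$.

- Conditioning on whether $X=1$ gives $H(y)=\alpha u(y+\alpha)+(1-\alpha)H(y+\alpha)$.
- Both $H$ and $u-H$ are nondecreasing, because $u$ is increasing and concave.
- $H(y)\ge\mathbb E\,u(y+\xi)$. This follows from (F3): for $s=\alpha(k+z)$ with integer $k\ge0$ and $z\in[0,1)$, we have $\mathbb E(\alpha X-s)^+=(1-\alpha)^k(1-\alpha z)\le e^{-s}$.

The third property and (9) yield
$$W(0,x)\ge u(x)+b-1.\tag{12}$$

Let $k$ attain the minimum in $W(a',g)$. Using the same $k$ in $W(a,g)$ and applying the first two properties,
$$
\begin{aligned}
W(a,g)&\le(1-\alpha)W(a',g)+\alpha\big[W(a',g)+(u-H)(a'+q^kg)\big]\\
&\le(1-\alpha)W(a',g)+\alpha\big[W(a',g)+(u-H)(a'+g)\big].
\end{aligned}
$$
The choices $k=0$ and $k=1$ show that $W(a',g)\le g+H(a'+g)-\psi(g)$. Inserting this in the bracket and applying (12) gives
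$$W(a,g)\le(1-\alpha)W(a',g)+\alpha W(0,a'+g)+\alpha\big[g-\psi(g)-b+1\big].\tag{13}$$

By definition, $W(a,g)\le cU+W(a,q^Ug)$ at every state and for $U\in\{0,1\}$. By causality, the first two terms on the right of (13) are therefore at most the conditional mean of $cU(t+1)+W(a_{t+1},g_{t+1})$ given the past.

Now take expectations. Since $W$ is nonnegative and grows at most linearly, $\mathbb E\,W(a_t,g_t)$ is finite, and it cancels by stationarity. We are left with
$$0\le c\rho+\alpha\big(\mathbb E g_0-\mathbb E\psi(g_0)-b+1\big).$$
The claim follows from $\mathbb E[a_0]=1-\alpha$. ∎

*The network:* It remains to show that dependent collisions and unequal policies bring no first-order gain.

**Proposition 3.** *Every sequence of admissible policies satisfies*
$$\liminf_{n\to\infty}\alpha\bar\Delta\ge\inf_{G>0}A(\theta_G,q_G).$$

*Proof.* We may assume that the lower limit is finite, and pass to a subsequence along which it is a limit.

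*Step 1: the load.* Let $\Gamma_n=\sum_ip_i$. Node $i$ is decoded in a given slot with probability
$$d_i=p_i\prod_{j\ne i}(1-p_j)\le p_i\min(1,e^{1-\Gamma_n}).$$
A union bound gives $\mathbb P\{D_i(0)<m\}\le md_i$, and hence $1+\mathbb E D_i(0)\ge1/(2d_i)$. By the Cauchy–Schwarz inequality, every nonempty set $\mathcal L$ of nodes satisfies
$$\alpha\bar\Delta\ge\frac{\lambda\,(|\mathcal L|/n)^2}{2\sum_{i\in\mathcal L}d_i}.\tag{14}$$
Applying (14) to all nodes shows that $\Gamma_n$ is bounded.

Now let $\mathcal L=\{i:p_i\le n^{-1/2}\}$. Then $|\mathcal L|/n\to1$ and $\sigma_n=\sum_{\mathcal L}p_i^2\to0$. By (14), the sum $G_n=\sum_{\mathcal L}p_i$ is bounded away from zero. Along a further subsequence, $G_n\to G\in(0,\infty)$.

*Step 2: comparison with independent losses.* Fix $q\in(0,q_G)$, and evaluate $b$, $c$ and $\psi$ at $(\theta_G,q)$. For large $n$, we have $q_{G_n-p_i}\ge q$ for all $i\in\mathcal L$.

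The event $\{D_i(0)\ge m\}$ occurs exactly when all the transmissions of node $i$ counted by $N_0(m)$ fail. Ignoring the interferers outside $\mathcal L$ can only lower its probability. We condition on $(B_i,U_i)$ and apply Lemma 1 with $\mathcal J=\mathcal L\setminus\{i\}$. Since probabilities are also nonnegative, we get
$$\mathbb P\{D_i(0)\ge m\}\ge\mathbb E\,q^{N_0(m)}-\eta_n,\qquad\eta_n=\sup_{k\ge0}\min(q^k,k^2\sigma_n)\to0.\tag{15}$$

*Step 3: truncation.* The error in (15) cannot be summed over all $m$, so we compare with a schedule whose tail is controlled. Fix $\delta\in(0,1)$. Add to $U_i$ one transmission every $h=\lceil1/(\delta\alpha)\rceil$ slots, with an independent uniform phase. The padded schedule is stationary and causal, and its rate is at most $\rho_i+\delta\alpha$. Denote its counts by $N'_0(m)\ge N_0(m)$ and its gain by $g'_0$.

If a reading falls in the earliest $\lceil m/2\rceil$ slots of $(-m,0]$, then $N_0'(m)\ge\lfloor m/(2h)\rfloor$. Since $h\le2/(\delta\alpha)$,
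$$\mathbb E\,q^{N'_0(m)}\le e^{-\alpha m/2}+q^{\delta\alpha m/4-1}.$$
Thus $\mathbb E g_0'<\infty$, and for $M>1$,
$$\alpha\sum_{m>M/\alpha}\mathbb E\,q^{N_0'(m)}\le r(M):=\int_{M-1}^\infty\big(e^{-x/2}+q^{\delta x/4-1}\big)\,dx.$$
We sum (15) over $m\le M/\alpha$ and apply Proposition 2 to the padded schedule. For every $i\in\mathcal L$, this gives
$$\alpha\mathbb E D_i(0)\ge b-\alpha-c\Big(\frac{\rho_i}{\alpha}+\delta\Big)-r(M)-M\eta_n+\mathbb E\,\psi(g_0').\tag{16}$$

*Step 4: averaging.* By (5),
$$\frac1n\sum_{i\in\mathcal L}\frac{\rho_i}\alpha=\frac{G_n}{(1-\varepsilon)\lambda}\longrightarrow R(\theta_G,q_G).$$
Sum (16) over $\mathcal L$, divide by $n$ and drop the nonnegative last term. Then let $n\to\infty$, $M\to\infty$, $\delta\to0$ and $q\uparrow q_G$, in this order. By continuity of $b$ and $c$, and by (8), we obtain $\lim\alpha\bar\Delta\ge b-cR=A(\theta_G,q_G)$. ∎

The infimum over $G$ is attained. Indeed, $A(\theta_G,q_G)$ is continuous in $G$. Moreover, the inequality $s_0s_2\ge s_1^2$ together with (3) and (5) gives $A(\theta_G,q_G)\ge\lambda e^G/(2G)$, which diverges as $G\to0$ and as $G\to\infty$. Propositions 1 and 3 therefore prove the main result.

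**Theorem 1.** *Fix $\lambda>0$ and $\varepsilon\in[0,1)$, and let $\alpha=\lambda/n$. The minimum average AoI over admissible policies satisfies*
$$\lim_{n\to\infty}\frac{\bar\Delta_n^*}{n}=\frac{A^*}{\lambda},\qquad A^*=\min_{G>0}A(\theta_G,q_G),$$
*where $A$ is given by (3) and $\theta_G$ solves (5). The threshold repetition policy with a minimizing $G$ comes within any prescribed margin of this limit when $\kappa$ is large enough.*

## V. Discussion and Results

Theorem 1 lets us revisit the conclusions of [1] over the whole admissible class. The first two observations hold for every $\lambda>0$ and $\varepsilon\in[0,1)$.

**Observation 1 (retransmissions are always needed).** *Fix $\kappa\ge1$. Every sequence of admissible policies that send each reading at most $\kappa$ times has $\liminf_n\alpha\bar\Delta>A^*$.*

**Observation 2 (two probabilities never suffice).** *Every sequence of two-probability policies has $\liminf_n\alpha\bar\Delta>A^*$.*

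*Proof of both observations.* We repeat the proof of Proposition 3 and keep the last term of (16). Let $\tau_0$ be the slot of a node's newest reading at slot $0$, and let $X_0$ be its distance from the previous reading.

In both cases there is a constant $\gamma>0$ such that, given $X_0$, the newest reading has been sent at most $\kappa$ times with probability at least $\gamma$. For Observation 1, take $\gamma=1$. For Observation 2, take $\kappa=1$. The event that no stale transmission has occurred since $\tau_0$ is independent of $X_0$ and has probability
$$\frac{\alpha}{\alpha+(1-\alpha)\pi_s}\ge\frac{\lambda}{\lambda+n\rho}.$$
This is bounded away from zero because $\Gamma_n$ is bounded.

Given $X_0$, a padding slot falls in $[\tau_0,0]$ with probability at most $\mathbb E[1-\tau_0]/h\le\delta$. Take $\delta<\gamma$. With conditional probability at least $\gamma-\delta$, the padded schedule has then also sent the newest reading at most $\kappa$ times. In that case (11) gives $g_0'\ge q^\kappa\alpha X_0$. Since $\alpha X_0$ converges in law to $\xi$, the limits of Step 4 yield
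$$\lim\alpha\bar\Delta\ge A(\theta_G,q_G)+\gamma\,\mathbb E\,\psi(q_G^\kappa\xi).$$
The last term is positive because $\xi$ is unbounded. ∎

For $\kappa=1$ and $\varepsilon=0$, Observation 1 shows that retransmissions are valuable on the pure collision channel. The opposite finding in [1] is thus a property of the two-probability family. Such a policy treats all readings alike, whereas the threshold rule spends its copies on the readings with a large expected gain.

The improvement is most marked, relative to the AoI caused by the channel, when readings are rare. Define
$$E_\varepsilon=\max_{G>0}\frac{G\ln(1/q_G)}{1-\varepsilon},$$
and let $\bar q$ be the value of $q_G$ at a maximizer. The maximum exists because the function is positive and vanishes at both ends. For $\varepsilon=0$ this is the maximization known from Bloom filters [15], with solution $G=\ln2$, $\bar q=1/2$ and $E_0=(\ln2)^2$.

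**Observation 3 (an exponentially small penalty).** *Every two-probability policy has $\bar\Delta-(1/\alpha+1/2)\ge n-1$. The corresponding excess of $\bar\Delta_n^*$ is $n(A^*-1)/\lambda+o(n)$, where*
$$\frac12e^{-E_\varepsilon/\lambda}\le A^*-1\le\frac{e^{-E_\varepsilon/\lambda}}{\bar q-e^{-E_\varepsilon/\lambda}}.$$
*The lower bound holds for all $\lambda$, and the upper bound holds whenever its denominator is positive.*

*Proof.* The first claim follows from (1), since $\pi_f/\rho\le1/p$ and $(1-p)^{-(n-1)}\ge1+(n-1)p$.

For the bounds, take logarithms in (2) and use Lemma 2:
$$\exp(\mathbb E\ln Y_0)=q^R\exp(\mathbb E\ln x_0).\tag{17}$$
At $(\theta_G,q_G)$ we have $R=G/((1-\varepsilon)\lambda)$. Hence $q^R\ge e^{-E_\varepsilon/\lambda}$, with equality at a maximizer in the definition of $E_\varepsilon$.

We have $x_0\ge\xi_0$ and $\exp(\mathbb E\ln\xi)=0.561\ldots>1/2$. Jensen's inequality and (17) then give $A-1=\mathbb E Y_0\ge q^R/2$ for every $G$, which is the lower bound.

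Since $Y_0\ge q\theta$ and $\mathbb E x_0\le1+\theta$, equation (17) and Jensen's inequality also give $q\theta\le q^R(1+\theta)$. Thus $A-1\le\theta\le q^R/(q-q^R)$ whenever $q>q^R$. Choosing the maximizer gives the upper bound. ∎

Table I compares the limiting values of $\bar\Delta/n$. By (1), the optimum of [1] tends to
$$\min_{G>0}\Big\{\frac1\lambda+\frac{e^G}{G}-\min\Big(\frac1\lambda,\frac{1-\varepsilon}{G}\Big)\Big\}.$$
The threshold rows are rounded values of $A(\theta_G,q_G)/\lambda$ at one fixed load, which bound $A^*/\lambda$ from above. They serve as an illustration and are not used in any proof.

**Table I.** Limiting average AoI divided by $n$.

| $\lambda$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Immediate delivery | 10 | 4 | 2 | 1 | 0.5 |
| $\varepsilon=0$, optimum of [1] | 11.05 | 5.14 | 3.30 | 2.72 | 2.72 |
| $\varepsilon=0$, threshold, $G=0.7$ | 10.05 | 4.46 | 2.96 | 2.41 | 2.23 |
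| $\varepsilon=0.25$, optimum of [1] | 11.79 | 5.79 | 3.79 | 2.82 | 2.72 |
| $\varepsilon=0.25$, threshold, $G=0.8$ | 10.07 | 4.56 | 3.10 | 2.56 | 2.38 |

Two limiting cases agree with earlier work. As $q\to0$, the price becomes $c=\theta+\theta^2/2$, so that $\theta=\sqrt{1+2c}-1$. This is the lossless threshold of [7]. As $\lambda\to\infty$ with $\varepsilon=0$, equations (3) and (5) give $A^*/\lambda\to\min_G(e^G-1/2)/G\approx2.156$. This is the constant obtained in [6] for backoff protocols with generate-at-will traffic.

## VI. Conclusions

We determined, to first order in the number of nodes, the minimum average AoI of feedback-free random access with a fixed total generation rate. The minimum is taken over all causal policies that are stationary and independent across nodes. It is approached by a threshold on the expected age gain, with the copies of a reading spread over a short random window. In this limit retransmissions help for all parameters, and they make the AoI caused by the channel exponentially small when readings are rare. The exact optimum for finite $n$, and the optimum for nodes that share a time origin, are not settled here.
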